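# Privacy Is All You Need: Second-Order Convergence of SGD with Unbiased Private Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avdiukhin, Dinitz, Fan and Yaroslavtsev showed that the Gaussian noise of differentially private SGD also lets it escape from saddle points. We show that differential privacy itself has this effect. Let SGD receive its gradients from any private, unbiased mechanism with bounded error. The mechanism may subsample, quantize, randomize locally or adapt to the past iterates. If its error is within logarithmic factors of that of the Gaussian mechanism, SGD finds an $\alpha$-second-order stationary point for
$$\alpha=\tilde O\left(\frac{d^{3/8}}{(n\varepsilon)^{1/2}}+\frac{d^{5/7}}{(n\varepsilon)^{4/7}}\right).$$
We assume no lower bound on the noise and no smoothness of the individual losses. For step sizes at most $1/d$, both terms are optimal for this class of mechanisms, up to logarithms. For data-independent additive noise, with any distribution and any correlations across steps, we prove more: if the method is private and accurate on a single quadratic, it finds second-order stationary points to essentially the same accuracy.

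## 1 Introduction

Private empirical risk minimization asks us to minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
while revealing little about any one loss $f_i$. The usual method is gradient descent with private gradient estimates [1]. When $f$ is non-convex, a small gradient may only indicate a saddle point. One therefore asks for an $\alpha$-second-order stationary point ($\alpha$-SOSP), where the Hessian is also nearly positive semidefinite.

Avdiukhin et al. [4] showed that SGD with independent Gaussian noise, calibrated for privacy, finds an $\alpha$-SOSP with $\alpha=\tilde O(d^{1/4}/\sqrt{n\varepsilon})$. They concluded that second-order convergence comes with the noise that privacy requires. Their proof, however, uses the independence and reflection symmetry of Gaussian noise. It does not use privacy.

Many private optimizers have different noise. They quantize [2], apply local randomizers [9], or correlate the noise so that it cancels over time [7, 14]. These methods share a privacy guarantee and little else.

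> *Does differential privacy by itself force SGD to escape from saddle points, and at what rate?*

### 1.1 Our Results

Some assumption beyond privacy and accuracy is necessary. Take the full-batch Gaussian mechanism with noise of norm below $\alpha$, and replace every output of norm below $\alpha$ by zero. The result is private and accurate, but it never leaves an exact saddle point. We show that unbiasedness is enough.

**Theorem 1.1 (Informal, see Theorems 3.1 and 3.2).** *For a sufficiently large polynomial $T$, take any $T$-round $(\varepsilon,\delta)$-private unbiased gradient mechanism with error $\tilde O(\sqrt{dT}/(n\varepsilon))$. SGD with this mechanism finds an $\tilde O(\alpha_\star)$-SOSP, where*
$$\alpha_\star=\frac{d^{3/8}}{(n\varepsilon)^{1/2}}+\frac{d^{5/7}}{(n\varepsilon)^{4/7}}.$$
*No step size $\eta\le1/d$ gives a better guarantee for all such mechanisms, up to logarithmic factors.*

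The gap between $\alpha_\star$ and the Gaussian rate comes from feedback: mean-zero noise whose strength depends on the iterate can hold SGD at a saddle point. Without feedback there is no gap.

**Theorem 1.2 (Informal, see Theorem 3.3).** *Add an arbitrary data-independent noise sequence to the gradients. Suppose that the method is private and, started at the minimizer of $\frac12\|x\|^2$, stays within distance $\kappa$ of it. Then, with large enough batches, it finds an $\alpha$-SOSP of every objective with Lipschitz gradient and Hessian, for $\alpha=\tilde O(\kappa+1/\sqrt{\eta T}+1/n)$. This holds for every $\varepsilon$.*

**No assumption on the shape of the noise.** Earlier escape theorems assume that the noise excites the unstable direction. We derive the excitation from privacy. Any proof of privacy for the mechanism therefore also yields second-order convergence.

**Scope.** The rate $\alpha_\star$ is the worst case over a class of mechanisms. It is not the minimax rate of private optimization: specially designed algorithms are faster, and we do not improve on them. Theorem 1.2 recovers the rate of [4] for Gaussian noise, but it needs larger batches than they do.

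### 1.2 Technical Overview

We compare the real run with one in which a few *ghost users* modify their gradients. Privacy makes the two runs indistinguishable. For additive noise, one ghost can push the iterates off saddle points, so the real run must also leave them.

An unbiased mechanism can resist such a push, so the main proof has three steps.

1. If the iterates stay near a saddle point, a certain weighted sum of the errors must end almost exactly at a value fixed in advance.
2. This sum is a martingale. If it usually stayed small, the ghosts could add a drift to it and be detected. Privacy therefore forces it to fluctuate.
3. A martingale with bounded steps that fluctuates cannot almost always end at a prescribed value. This gives an escape probability of roughly $1/\sqrt d$ per attempt.

The lower bound shows that the losses in steps 1 and 3 are both real.

### 1.3 Related Work

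**Private convergence to an $\alpha$-SOSP.** The closest work is [4], which followed the full-gradient analysis of Wang et al. [22]. With smooth individual losses, variance reduction gives the rate $(\sqrt d/(n\varepsilon))^{2/3}$ for first-order [3] and second-order [12] stationarity. Further results appear in [16, 17, 23]. Each of these papers analyzes specific mechanisms. To our knowledge, none derives second-order convergence from the definition of privacy.

**Escaping from saddle points.** Pemantle [20] and Daneshmand et al. [6] assume that the noise excites unstable directions. Jin et al. [13] add isotropic noise, and Fang et al. [11] assume dispersive noise. Our additive proof adapts the coupling of [13]. Lemma A.1 uses virtual iterates, as in [15]. Lemma A.2 follows the spectral splitting of [11], and Lemma A.3 is a finite-time Lyapunov–Perron argument. Chains of saddle points appear in [8], and trapping by state-dependent noise appears in [24].

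**Noise forced by privacy.** Nikolov and Tang [19] bound the directional variance of unbiased private mean estimators from below. Our test is an adaptive relative of the tracing attacks of [5]. The ghosts resemble the gradient canaries used in auditing [18].

**Roadmap.** Section 2 gives the definitions. Section 3 states the theorems and contains the arguments that use privacy. Appendix A proves the optimization lemmas, and Appendix B proves the lower bound.

## 2 Preliminaries

We use the assumptions of [4] on the objective, with the constants normalized to one. Rescaling $f$ recovers the general case at a cost polynomial in those constants.

**Assumption 1.** $f(x_0)-\inf f\le1$, and both $\nabla f$ and $\nabla^2f$ are $1$-Lipschitz.

**Definition 2.1.** A point $x$ is an *$\alpha$-SOSP* if $\|\nabla f(x)\|<\alpha$ and $\lambda_{\min}(\nabla^2f(x))>-\sqrt\alpha$.

A *gradient mechanism* runs for $T$ rounds and may keep internal state. In round $t$ it receives vectors $g_{1,t},\dots,g_{n,t}$ and returns $\hat g_t$. A *strategy* chooses each round's inputs as a function of the earlier outputs.

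**Definition 2.2 (Differential privacy [10]).** Two strategies are *adjacent* if there is a user $i$ such that, after every history, their inputs differ only in user $i$'s vector, and by at most $1$ in norm. A mechanism is *$(\varepsilon,\delta)$-private* if, for all adjacent strategies and all events $E$ about $(\hat g_0,\dots,\hat g_{T-1})$,
$$\mathbb P(E)\le e^\varepsilon\,\mathbb P'(E)+\delta.$$

This is the guarantee that adaptive composition provides.

**Definition 2.3.** A mechanism is *unbiased with error $\sigma$* if, for every strategy, $\hat g_t-\frac1n\sum_i g_{i,t}$ has norm at most $\sigma$ and has mean zero given the earlier outputs.

Our upper bounds use these properties only for inputs within distance $1$ of the true gradients $\nabla f_i(x_t)$.

We write $\sigma=\Lambda\sqrt T/(n\varepsilon)$. The symmetrically truncated Gaussian mechanism has $\Lambda=\tilde O(\sqrt d)$, even if its output is stochastically rounded at the scale of the noise. For bounded gradients, so does sampling one user and applying the local randomizer of [9] with local parameter at most $1$.

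**Fact 2.4 (Pinelis [21]).** If $d_j$ are martingale differences in $\mathbb R^d$ with $\|d_j\|\le c_j$, then for every $u>0$,
$$\mathbb P\Big(\max_k\big\|\textstyle\sum_{j\le k}d_j\big\|\ge\sqrt{2u\sum_jc_j^2}\Big)\le2e^{-u}.$$

The letters $c$ and $C$ denote small and large absolute constants. We set
$$\tau=\eta T,\qquad \iota=C_0\log(2dnTK/\alpha).$$
Here $C_0$ is a large constant, and $K$ equals $\Lambda$, $1/\delta$ and $1/\beta$ in Theorems 3.1, 3.2 and 3.3 respectively.

## 3 Algorithm and Analysis

> **Algorithm 1: SGD with a private gradient mechanism**
>
> For $t=0,\dots,T-1$:
> 1. Give $\nabla f_1(x_t),\dots,\nabla f_n(x_t)$ to the mechanism and receive $\hat g_t$.
> 2. Set $x_{t+1}=x_t-\eta\hat g_t$.
>
> Output a uniformly random point among $x_0,\dots,x_{T-1}$.

Any minibatch sampling takes place inside the mechanism. The output is private by post-processing.

**Theorem 3.1 (Unbiased mechanisms).** *Let Assumption 1 hold, and let $\varepsilon\le1$ and $\Lambda\ge1$. Let the mechanism be $(\varepsilon,\delta)$-private and unbiased with error $\sigma=\Lambda\sqrt T/(n\varepsilon)$. Suppose that*
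$$C\iota^4\left(\frac{\Lambda^{3/4}}{(n\varepsilon)^{1/2}}+\frac{\Lambda^{10/7}}{(n\varepsilon)^{4/7}}\right)\le\alpha\le1,\qquad T\ge\frac{C\iota^8\Lambda^3}{\alpha^{5/2}},\qquad \eta T=\frac{C_1\iota^6\Lambda}{\alpha^2},$$
*where $C_1$ and then $C$ are chosen sufficiently large. Then the output is an $\alpha$-SOSP with probability at least $0.9-3\delta/\varepsilon$.*

**Theorem 3.2 (Matching lower bound).** *Let $\varepsilon\le1$, $0<\delta<1/2$, $d\ge C\iota^2$, $\eta\le1/d$ and $T\ge1/\eta$. Suppose that $\alpha\le c\iota^{-2}\min\{1,\alpha_\star\}$. There are an $(\varepsilon,\delta)$-private unbiased mechanism with $\Lambda=O(\iota\sqrt d)$ and a dataset satisfying Assumption 1 for which the output is an $\alpha$-SOSP with probability at most $1/5$.*

An *additive mechanism* returns a batch average of its inputs plus $\xi_t$. Each batch is either the full dataset or $B$ fresh independent uniform samples. The sequence $(\xi_t)$ is independent of the inputs and the batches, and is otherwise arbitrary. With $f_i(x)=\frac12\|x\|^2$ for all $i$, its iterates from the origin are
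$$z_0=0,\qquad z_{t+1}=(1-\eta)z_t-\eta\xi_t.$$

**Theorem 3.3 (Additive mechanisms).** *Let Assumption 1 hold and let $\eta\le1$. Consider an $(\varepsilon,\delta)$-private additive mechanism with $\mathbb P(\max_t\|z_t\|>\kappa)\le\beta$. If it samples minibatches, assume $\|\nabla f_i-\nabla f\|\le1$ and $B\ge256\iota\eta n^2$. If*
$$C\iota^2\left(\kappa+\frac1n+\frac1{\sqrt\tau}\right)\le\alpha\le1,$$
*then with probability at least $1-\delta-2e^\varepsilon\beta$, at least $90\%$ of the iterates are $\alpha$-SOSPs.*

For independent Gaussian noise and $\varepsilon\le 1$, we have $\kappa=\tilde O(\sqrt{\tau d}/(n\varepsilon))$. Taking $\tau=n\varepsilon/\sqrt d$ gives the rate of [4].

### 3.1 Outline of the Convergence Analysis

Write $e_t=\hat g_t-\nabla f(x_t)$. Since $f$ is fixed, $e_t$ is a function of the mechanism's outputs. Set
$$\bar w=\frac{4\iota}{\sqrt\alpha},\qquad R=\frac1{100\bar w},\qquad N=\left\lfloor\frac{\tau}{100\bar w}\right\rfloor.$$

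We divide the run into consecutive *phases*. For a phase starting at step $s$, define
$$H=\nabla^2f(x_s),\qquad \gamma=\max\{\sqrt\alpha/2,\,-\lambda_{\min}(H)\},\qquad W=\left\lceil\frac{\iota}{\eta\gamma}\right\rceil,\qquad w=\eta W.$$
Then $\iota/\gamma\le w\le2\iota/\gamma\le\bar w$.

The phase *moves* if $\|x_t-x_s\|\ge R$ for some $t\le s+W$, and it ends at the first such step. Otherwise it *stays*, and it ends at step $s+W$. We start new phases only while $s\le T-\bar w/\eta$.

A phase is a *saddle phase* if $\lambda_{\min}(H)\le-\sqrt\alpha/2$. In that case let $v$ be a unit eigenvector for $-\gamma$, and put
$$U=I-\eta H,\qquad \mu=\|U\|=1+\eta\gamma.$$

Since $R\le\sqrt\alpha/2$, every iterate with $\lambda_{\min}\le-\sqrt\alpha$ lies in a saddle phase or after the last phase. The fraction of such iterates is therefore at most
$$\frac{\#\{\text{saddle phases}\}+1}{100N}.\tag{1}$$

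Lemma A.1 bounds the number of iterates with large gradients. It remains to show that there are few saddle phases.

### 3.2 Analysis of Differential Privacy

This subsection and the next assume the hypotheses of Theorem 3.1. With $\theta=\eta\sigma^2=\tau\Lambda^2/(n\varepsilon)^2$, those hypotheses give
$$\frac1{n^2}\le\theta\le c\min\left\{\frac{\alpha^2}{\iota},\frac{\alpha^{3/2}}{\iota^8\Lambda^2}\right\},\qquad \eta\le\frac{c\sqrt\alpha}{\iota^2\Lambda^2},\tag{2}$$
where $c$ can be made as small as we wish.

Index time from the start of a saddle phase. Lemma A.3 provides vectors $\ell_t$ and a number $c_*$, both determined at that start, with
$$0.98\,\mu^{-t-1}\le\|\ell_t\|\le1.02\,\mu^{-t-1}.$$
Outside an event of conditional probability $CTe^{-\iota}$,
$$\text{the phase stays}\quad\Longrightarrow\quad\Big|\eta\sum_{t<W}\langle\ell_t,e_t\rangle-c_*\Big|\le30\theta w^2\iota.\tag{3}$$

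Let $b=\lfloor1/\varepsilon\rfloor/n\ge1/(2n\varepsilon)$, and define
$$Z_k=\frac{\sum_{t<k}\langle\ell_t,e_t\rangle}{b\sum_{t<W}\|\ell_t\|},\qquad h=\sqrt{\frac{N}{512\iota}},\qquad \nu=\Lambda\sqrt{18\gamma\tau}.$$
We stop $Z$ when the phase ends. In the real run it is a martingale.

We have $\sum_{t<W}\|\ell_t\|\ge1/(2\eta\gamma)$, $\sigma/b\le2\Lambda\sqrt T$, $h^2\asymp\tau/(\bar w\iota)$ and $1\le h\le\nu$. With (2), these give three facts.

- **(Z1)** Each increment of $Z$ has size at most $6\gamma\Lambda\sqrt{\eta\tau}\,\mu^{-t-1}\le h$.
- **(Z2)** The squares of these bounds sum to at most $\nu^2$.
- **(Z3)** In the units of $Z$, the tolerance in (3) is at most $240\iota^2\bar w\Lambda\sqrt{\theta\tau}\le h/64$.

Call a saddle phase *calm* if it stays and $\max_k|Z_k|<h$. Call it *sticky* if, in the real run, its conditional probability of being calm given the earlier outputs exceeds $3/4$. We fix a version of this conditional probability. Stickiness is then a function of the earlier outputs, and is defined in any run.

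**Lemma 3.4.** *With probability at least $1-5e^{-\iota}-3\delta/\varepsilon$, there are fewer than $N$ sticky phases.*

*Proof.* For $j\le N$, let $X_j$ be the value of $Z$ in the $j$-th sticky phase when $|Z|$ first reaches $h$ or the phase ends. Put $X_j=0$ if there is no such phase. Let $E$ be the event that

- $N$ sticky phases occur,
- at least $N/2$ of the first $N$ are calm, and
- $\sum_jX_j\le N/4$.

*The real run.* The $X_j$ are martingale differences, and $|X_j|\le2h$ by (Z1). Each sticky phase is calm with conditional probability above $3/4$. Azuma's inequality gives
$$\mathbb P(N\text{ sticky phases occur})\le\mathbb P(E)+e^{-N/8}+e^{-\iota}.$$

*The ghost run.* During each sticky phase, let $\lfloor1/\varepsilon\rfloor$ fixed users add $\ell_t/\|\ell_t\|$ to their vectors. By unbiasedness, $e_t$ now has conditional mean $b\ell_t/\|\ell_t\|$.

Let $D_j$ be the drift that $Z$ accumulates before $X_j$ is read. Then $D_j\in[0,1]$, and $D_j=1$ if the phase is calm. The variables $X_j-D_j$ are martingale differences bounded by $4h$. On $E$ their sum is at most $-N/4$. Hence
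$$\mathbb P'(E)\le\exp\left(-\frac{N}{512h^2}\right)=e^{-\iota}.$$

Applying Definition 2.2 to one ghost at a time gives $\mathbb P(E)\le e\,\mathbb P'(E)+3\delta/\varepsilon$. Since $N\ge8\iota$, the lemma follows. ∎

### 3.3 Escaping from Saddle Points with Unbiased Mechanisms

**Lemma 3.5.** *A saddle phase that is not sticky moves with conditional probability at least $c/(\Lambda\iota\sqrt{\gamma\bar w})$.*

*Proof.* Let $p$ be this probability. We may assume $p<1/8$. As the phase is not sticky, $|Z|$ reaches $h$ with probability at least $1/8$. By Doob's inequality, its final value $Z_*$ satisfies $\mathbb E|Z_*|\ge h/8$.

By (3) and (Z3), there is a constant $m$ such that $|Z_*-m|\le h/64$ except with probability $p'\le p+CTe^{-\iota}\le1/4$. Since $\mathbb EZ_*=0$,
$$\mathbb E|Z_*-m|\ge\max\{|m|,\ h/8-|m|\}\ge h/16.$$

By (Z2), $\mathbb EZ_*^2\le\nu^2$, and so $|m|\le3\nu$. By Fact 2.4, $|Z_*|\le\nu\sqrt{2\iota}$ except with probability $2e^{-\iota}$. Using Cauchy–Schwarz on that exceptional event,
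$$\frac h{16}\le\frac h{64}+(3+\sqrt{2\iota})\nu p'+2\nu e^{-\iota/2}.$$
The exponentially small terms are negligible by the choice of $\iota$. Thus $p\ge ch/(\nu\sqrt\iota)$, which is the claimed bound. ∎

*Proof of Theorem 3.1.* Consider the phases up to the end of the $N$-th sticky phase, or all phases if there are fewer sticky ones. Let $N'$ be the number of non-sticky saddle phases among them.

By Lemma A.2, except with probability $CT^2e^{-\iota}$, every phase changes $f$ by at most
$$C\theta\iota^2-\frac{R^2}{12w}\mathbf 1[\text{the phase moves}].$$
By (2), $C\theta\iota^2\le R^2/(24\bar w)$. A non-saddle phase that stays has $w\ge\bar w/2$, so there are $O(N)$ such phases. The total decrease of $f$ is at most $1$. Therefore
$$\sum_{\text{moving phases}}\frac{R^2}{24w}\le1+C\theta\iota^2(N'+N).\tag{4}$$

By Lemma 3.5, $w\le2\iota/\gamma$ and $\gamma\bar w\ge1$, each non-sticky saddle phase contributes to the left side, in conditional expectation, at least
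$$\pi:=\frac{cR^2}{\Lambda\iota^2\bar w}\asymp\frac{\alpha^{3/2}}{\Lambda\iota^5}.$$
The left side of (4) never exceeds $T$, so the exceptional event contributes at most $1$ to its expectation. Hence
$$\pi\,\mathbb EN'\le2+C\theta\iota^2(\mathbb EN'+N).$$
The choice of $\tau$ gives $\pi N\ge10$, and (2) gives $C\theta\iota^2\le\pi/10$. It follows that $\mathbb EN'\le N$.

By (1) and Lemma 3.4, the output has $\lambda_{\min}\le-\sqrt\alpha$ with probability at most $0.04+3\delta/\varepsilon$.

Finally, Fact 2.4 shows that Lemma A.1 applies with $\kappa=\sqrt{2\theta\iota}$, except with probability $2Te^{-\iota}$. By (2), the output has gradient norm at least $\alpha$ with probability at most $0.02$. ∎

### 3.4 Escaping from Saddle Points with Additive Mechanisms

*Proof of Theorem 3.3.* In each saddle phase, let one ghost draw a fair sign and add $\pm v$ to its vector throughout the phase. The conclusion of the theorem is an event about the outputs. By privacy, averaged over the signs, it suffices to show that it fails with probability at most $2\beta$ in this ghost run.

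In a saddle phase of the ghost run,
$$e_t=\xi_t\pm v/n+\zeta_t.$$
The sampling error $\zeta_t$ is either zero or an average of $B$ conditionally independent, mean-zero vectors of norm at most $2$.

Condition on the entire sequence $(\xi_t)$ and on the history before the phase. Run the continuations for both signs for $W$ steps. By Fact 2.4, except with probability $4We^{-\iota}$, both satisfy
$$\Big\|\eta\sum_{j<t}U^{t-1-j}\zeta_j^\pm\Big\|\le\mu^t\sqrt{\frac{4\iota\eta}{B\gamma}}\le\frac{\mu^t}{8n\gamma}\qquad(t\le W).$$

Suppose that both continuations stay. The noise $\xi_t$ cancels in their difference $D_t$, so
$$D_{t+1}=(U-\eta E_t)D_t-\frac{2\eta}nv-\eta(\zeta_t^+-\zeta_t^-),\qquad\|E_t\|\le R.$$
When we unroll this recursion, the pushes contribute $-2(\mu^t-1)v/(n\gamma)$. Thus $m=\max_t\mu^{-t}\|D_t\|$ satisfies $m\le2.25/(n\gamma)+wRm$, which gives $m\le3/(n\gamma)$. Consequently,
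$$\|D_W\|\ge\frac{\mu^W}{n\gamma}\left(2-2\mu^{-W}-0.25-0.03\right)>2R.$$
This is a contradiction. So each saddle phase moves with conditional probability at least $1/3$. The probability that $N$ saddle phases occur while fewer than $N/6$ phases move is at most $e^{-N/18}$.

By linearity and Fact 2.4, Lemma A.1 applies with $\kappa+2/n$ in place of $\kappa$, except with probability $\beta+2Te^{-\iota}$. By the choice of $\alpha$, fewer than $N/6$ phases then move, and at most $1\%$ of the iterates have large gradients.

Since $N\ge C\iota$, with probability at least $1-2\beta$ this gradient bound holds and there are fewer than $N$ saddle phases. Now apply (1). ∎

## 4 Conclusion

For unbiased mechanisms with bounded error, and for data-independent additive noise, second-order convergence follows from differential privacy. Additive noise loses only logarithmic factors relative to its first-order guarantee. General unbiased mechanisms can lose polynomial factors in the dimension, and we have determined their worst-case rate for small step sizes. We leave open the lower bound for $\eta>1/d$, and whether Theorem 3.3 holds with smaller batches or a fixed data order.

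## A Convergence Proof

### A.1 Large Gradient Case

**Lemma A.1.** *Let $\eta\le1$, $z_0=0$ and $z_{t+1}=(1-\eta)z_t-\eta e_t$. Suppose that $\max_t\|z_t\|\le\kappa\le\alpha/2$.*

1. *The fraction of iterates with $\|\nabla f(x_t)\|\ge\alpha$ is at most $(8/\tau+16\kappa^2)/\alpha^2$.*
2. *If $\kappa\le R/(8\bar w)$, at most $4\bar w(2+4\kappa^2\tau)/R^2$ phases move.*

*Proof.* The points $y_t=x_t-z_t$ satisfy $y_{t+1}=y_t-\eta(\nabla f(y_t)+p_t)$ with $\|p_t\|\le2\kappa$. Smoothness gives
$$f(y_{t+1})\le f(y_t)-\tfrac\eta2\|\nabla f(y_t)\|^2+\tfrac\eta2\|p_t\|^2.$$
Hence $\eta\sum_t\|\nabla f(y_t)\|^2\le2+4\kappa^2\tau$. The first claim follows because $\|\nabla f(x_t)\|\ge\alpha$ implies $\|\nabla f(y_t)\|\ge\alpha/2$.

If a moving phase contributes $S$ to this sum, then $R\le2\kappa+2\kappa\bar w+\sqrt{\bar wS}$. Thus $S\ge R^2/(4\bar w)$, which gives the second claim. ∎

### A.2 Descent Over a Phase

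In the rest of this appendix, the errors are martingale differences bounded by $\sigma$, and (2) holds. We condition on the history before a phase and index time from its start. Put $r=\sqrt{2\theta w\iota}$. By (2), $r\ge1/n$, $\iota rw\le0.009$ and $\eta\sigma\le R$.

**Lemma A.2.** *Except with probability $CTe^{-\iota}$, a phase ending at step $k$ satisfies*
$$f(x_k)-f(x_0)\le C\theta\iota^2-\frac{R^2}{12w}\mathbf 1[\text{the phase moves}].$$

*Proof.* If $\eta\|\nabla f(x_0)\|>3R$, the phase has one step. By smoothness, $f$ then changes by at most $\frac\eta2(\sigma^2-\|\nabla f(x_0)\|^2)\le-4R^2/\eta$, and we are done. Otherwise each step has length at most $5R$, so
$$D:=\max_{t\le k}\|x_t-x_0\|\le6R,\qquad wD\le0.06.$$

Let $q(y)=\langle\nabla f(x_0),y\rangle+\frac12y^\top Hy$. Let $P$ project onto the positive eigenspace of $H$, and put $A=HP$. Define
$$z_0=0,\qquad z_{t+1}=(I-\eta A)z_t-\eta Pe_t,\qquad y_t=x_t-x_0-z_t,\qquad u_t=\nabla q(y_t).$$
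Then
$$y_{t+1}=y_t-\eta(u_t+p_t+P^\perp e_t),\qquad\|p_t\|\le D^2/2,$$
where $p_t$ is the Taylor remainder of the gradient. Write $S=\eta\sum_{t<k}\|u_t\|^2$.

*Concentration.* Except with probability $CTe^{-\iota}$, the following hold for all $t\le W$:
$$\|z_t\|,\ \Big\|\eta\sum_{j<t}P^\perp e_j\Big\|\le\sqrt{2\theta\eta t\iota},\qquad z_t^\top Az_t\le C\theta\iota^2,$$
$$-\eta\sum_{j<k}\langle u_j,P^\perp e_j\rangle\le S/8+4\theta\iota.$$
The first line follows from Fact 2.4 and $\eta\|A^{1/2}(I-\eta A)^j\|^2\le1/(2j+1)$. The second follows from Hoeffding's exponential supermartingale with parameter $1/(4\theta)$, stopped at $k$.

*Decrease of the quadratic.* Since $H\preceq P$ and $\eta\le1$,
$$q(y_{t+1})\le q(y_t)-\tfrac\eta2\|u_t\|^2+\tfrac\eta2\|p_t\|^2-\eta\langle u_t,P^\perp e_t\rangle.$$
Therefore $q(y_k)\le-3S/8+wD^4/8+4\theta\iota$.

*Adding back $z_k$.* We have $Pu_{t+1}=(I-\eta A)Pu_t-\eta Ap_t$ and $\|\eta A(I-\eta A)^j\|\le1/(j+1)$. Hence
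$$\|Pu_k\|\le\min_{t<k}\|u_t\|+\iota D^2\le\sqrt{S/(\eta k)}+\iota D^2.$$
As $z_k$ lies in the range of $P$, this gives $\langle u_k,z_k\rangle\le S/8+4\theta\iota+\iota rD^2$. Taylor's theorem now yields
$$\begin{aligned}f(x_k)-f(x_0)&\le q(y_k)+\langle u_k,z_k\rangle+\tfrac12z_k^\top Az_k+D^3/6\\&\le-S/4+C\theta\iota^2+0.02D^2/w.\end{aligned}$$

*Displacement.* The recursion for $y_t$ gives $D\le\sqrt{wS}+wD^2/2+2r$. Thus $S\ge(0.47D^2-4r^2)/w$, and
$$f(x_k)-f(x_0)\le C\theta\iota^2-0.09D^2/w.$$
A moving phase has $D\ge R$. ∎

### A.3 Staying Near a Saddle Point

Fix a saddle phase and put $a=1+\eta\gamma/3$. Then $a^2\le\mu$ and $a^{-W}\le e^{-\iota/4}\le r$. Let $Q$ project onto the eigenspaces of $U$ with eigenvalue above $a$. Negative powers of $U$ are taken on the range of $Q$.

Call a sequence $(e_0,\dots,e_{W-1})$ *tame* if, for every $t\le W$,
$$\Big\|\eta\sum_{j<t}U^{t-1-j}Q^\perp e_j\Big\|<ra^t,\qquad\Big\|\eta\sum_{j=t}^{W-1}U^{t-1-j}Qe_j\Big\|<ra^t.$$
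Every matrix in these sums has norm at most $a^{t-1-j}\le a^t$. By Fact 2.4, the actual errors are tame except with probability $4(W+1)e^{-\iota}$.

**Lemma A.3.** *There are vectors $\ell_t$ and a number $c_*$, depending only on the starting point of the phase, such that $\|\ell_t-\mu^{-t-1}v\|\le0.02\mu^{-t-1}$ and every tame sequence for which the phase stays satisfies*
$$\Big|\eta\sum_{t<W}\langle\ell_t,e_t\rangle-c_*\Big|\le15wr^2.$$

*Proof.* If no such sequence exists, take $\ell_t=\mu^{-t-1}v$ and $c_*=0$. Otherwise these sequences form a nonempty open set. Let $e^*$ be its first rational point in a fixed enumeration, which is a measurable choice. Let $x_t^*$ be the corresponding trajectory.

Take any tame sequence $e$ for which the phase stays, and put $D_t=x_t-x_t^*$.

*The trajectories separate slowly.* Both remain within distance $R$ of $x_0$, so
$$D_{t+1}=UD_t-\eta(e_t-e_t^*)-\eta E_tD_t,\qquad\|E_t\|\le R.$$
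Let $m=\max_{t\le W}a^{-t}\|D_t\|$. Solve for $Q^\perp D_t$ forward from $D_0=0$, and for $QD_t$ backward from $D_W$. This gives
$$\|Q^\perp D_t\|\le a^t(2r+wRm),\qquad\|QD_t\|\le a^t(2Ra^{-W}+2r+wRm).$$
Since $wR\le0.01$, we conclude that $m\le5r$.

*Linearizing along the reference trajectory.* Put $U_t=I-\eta\nabla^2f(x_t^*)$, and define
$$\ell_{W-1}=\mu^{-W}v,\qquad\ell_{t-1}=U_t\ell_t.$$
As $\|U_t-U\|\le\eta R$, we have $\|\ell_t-\mu^{-t-1}v\|\le(e^{wR}-1)\mu^{-t-1}$, which is the required bound.

Since the Hessian is Lipschitz,
$$D_{t+1}=U_tD_t-\eta(e_t-e_t^*+p_t),\qquad\|p_t\|\le\tfrac12\|D_t\|^2\le12.5r^2a^{2t}.$$
Take inner products with $\ell_t$ and telescope:
$$\Big|\eta\sum_{t<W}\langle\ell_t,e_t-e_t^*\rangle\Big|\le2R\mu^{-W}+13\eta r^2\sum_{t<W}(a^2/\mu)^t\le15wr^2.$$
Set $c_*=\eta\sum_{t<W}\langle\ell_t,e_t^*\rangle$. ∎

## B Proof of the Lower Bound

We prove Theorem 3.2. All users have the same loss, and the mechanism returns
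$$\hat g_t=\frac1n\sum_ig_{i,t}+\xi_t+\chi_t.$$
The coordinates of $\xi_t$ are independent $\mathcal N(0,\Delta^2)$ variables conditioned to have size at most $\Delta\sqrt{2\iota}$, where
$$\Delta=\frac{C\sqrt{T\log(1/\delta)}}{n\varepsilon}.$$
The extra noise $\chi_t$ is a fresh fair sign times a vector of norm at most $\Delta\sqrt{2d\iota}$. That vector depends only on the earlier outputs and the public parameters.

Without truncation, Gaussian composition and post-processing give $(\varepsilon,\delta/2)$-privacy. Truncation changes the law of the outputs by at most $2dTe^{-\iota}$ in total variation. The mechanism is therefore $(\varepsilon,\delta)$-private. It is unbiased with $\Lambda=O(\iota\sqrt d)$.

We choose $f$ and $\chi_t$ according to the size of $\eta d\Delta^2$. Below, $C_2$ and $C_3$ are large constants, and the constant $c$ of the theorem is small relative to them.

### B.1 Large Noise

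Suppose that $\eta d\Delta^2\ge C_2\alpha^2$. Take $f=\frac12\|x\|^2$, $x_0=0$ and $\chi_t=0$.

For $t\ge T/10$, the coordinates of $x_t$ are independent, with variance $\Omega(\eta\Delta^2)$ and bounded kurtosis. By Chebyshev's inequality, $\|\nabla f(x_t)\|\ge\alpha$ with probability $1-O(1/d)$. This proves the theorem in this case.

**Rescaling for the remaining cases.** From now on, $\eta d\Delta^2<C_2\alpha^2$. We use
$$f(x)=c_F\Gamma^3F(x/\Gamma),\qquad\Gamma=2\sqrt\alpha/c_F.$$
The function $F$ depends on at most three coordinates, and its second and third derivatives are bounded by absolute constants. A small constant $c_F$ makes $\nabla f$ and $\nabla^2f$ $1$-Lipschitz. A point with $\|\nabla F\|\ge1/2$ or $\lambda_{\min}(\nabla^2F)\le-1$ is not an $\alpha$-SOSP of $f$.

The points $x_t/\Gamma$ follow SGD on $F$ with step size $\eta'=2\sqrt\alpha\,\eta$. We count each step as $\eta'$ units of *time*. In these coordinates, each coordinate of the privacy noise has size at most $J_0=\eta\Delta\sqrt{2\iota}/\Gamma$. The extra noise may have norm up to $J=\sqrt dJ_0$. Put
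$$\varphi=\frac{J_0}{\sqrt{\eta'}},\qquad\vartheta=d\varphi^2=\frac{J^2}{\eta'}\asymp\frac{\iota\,\eta d\Delta^2}{\alpha^{3/2}}.$$
Since $\alpha\le c\iota^{-2}$ and $\eta\le1/d$, both $\vartheta$ and $\eta'd$ are below any desired constant. Also $\varphi\ge1/n$.

### B.2 Moderate Noise: A Trap

Suppose that $\eta d\Delta^2\ge C_3\alpha^{3/2}/d$. With $m=\vartheta/4$, this gives
$$4\varphi\sqrt{2\iota}\le m/100.\tag{5}$$

For $(y,p)\in\mathbb R\times\mathbb R^2$, let
$$F(y,p)=-\tfrac12y^2+\tfrac12\|p\|^2+y(\|p\|^2-m)$$
on the unit ball, with a smooth cutoff outside it. Assumption 1 holds. Since $\partial_y^2F=-1$, the unit ball contains no $\alpha$-SOSP.

Start at $y=0$ and $\|p\|^2=m$. Put $\omega=\|p\|^2-m-2y$. While $|y|,|\omega|\le m/100$, the mechanism adds extra noise to $p$, perpendicular to $p$, with squared norm $\eta'u$. Otherwise it adds none. Writing $\xi_y,\xi_p$ for the rescaled privacy noise and $k=1+2y$, we choose
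$$u=(2k-\eta'k^2)\|p\|^2-3\omega-2y-\mathbb E\|\xi_p\|^2/\eta'.$$
This value lies in $[m,3m]\subset[0,\vartheta]$, so the extra noise has norm at most $J$.

Substituting into the update gives
$$y^+=(1-\eta')y-\eta'\omega+\xi_y,\qquad\omega^+=(1-\eta')\omega+\zeta,$$
where $\zeta$ has conditional mean zero and $|\zeta|\le3J_0$.

Apply Fact 2.4 to the discounted sums of $\zeta$ and $\xi_y$, setting both to zero after the first exit from $|y|,|\omega|\le m/100$. Except with probability $4Te^{-\iota}$, we have $|\omega|\le3\varphi\sqrt{2\iota}$ and $|y|\le4\varphi\sqrt{2\iota}$ up to and including that exit. By (5), no exit occurs. So no iterate is an $\alpha$-SOSP.

### B.3 Small Noise: A Chain of Saddle Points

In the remaining case, $\eta d\Delta^2\le C\min\{\alpha^2,\alpha^{3/2}/d\}$. Since $\tau\le\eta\Delta^2(n\varepsilon)^2$ and $\alpha\le c\iota^{-2}\alpha_\star$, the total time is
$$\eta'T\le\frac{c'\sqrt d}{\iota\,\alpha^{3/2}},\tag{6}$$
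where $c'$ can be made arbitrarily small. We build a chain that takes longer than this to cross.

**The function.** Choose a smooth function $A:\mathbb R\to[0,12]$ with period $P=2\iota+O(1)$, whose first three derivatives are bounded by absolute constants, such that:

- $A=0$ on $[0,2\iota]$;
- $A'=2$ on a unit interval in $(2\iota,P)$, which we call the *gate*;
- at each point, either $|A'|\le1/2$, or both $0\le A'\le2$ and $A\ge8$.

Such a function rises slowly to $8$, rises steeply through the gate, and falls slowly to zero.

Let $M=\lfloor1/(2c_F\Gamma^3P)\rfloor\asymp1/(\iota\alpha^{3/2})$. Let $V(s)=-s$ for $s\le MP$, and flatten it smoothly on $[MP,MP+1]$. Starting from the origin, use
$$F(s,y)=V(s)+\tfrac12y^2+A(s)\cos y.$$
Assumption 1 holds by the choice of $M$.

For $s\le MP$, we have $\partial_sF\le-1/2$ unless $A\ge8$ and $\cos y>1/4$. In that case $\partial_y^2F<-1$. It therefore suffices to show that $s$ does not reach $MP$.

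**The extra noise.** Put $Y=\sqrt d\,\varphi/11\le1/2$. For $k=0,\dots,M-1$, *trial $k$* starts when $s$ first reaches $kP+2\iota$, provided that no trial is running and $|y|\le\iota\varphi$. It ends *early* if $|y|$ reaches $Y$. Otherwise it ends after time $c_1\sqrt d$, where $c_1$ is a small constant.

During a trial, the mechanism adds $\pm J$ to $y$ whenever $|y|\ge3\varphi$. It adds no other extra noise.

**A trial ends early with conditional probability at most $1/2$.** Let $\psi$ be the even function on $[-2Y,2Y]$ with $\psi(0)=0$ and
$$\psi'(y)=\begin{cases}y/\varphi,&0\le y\le\varphi,\\[2pt]1-\dfrac{y-\varphi}{4Y},&\varphi\le y\le2Y.\end{cases}$$
Then $0\le\psi(y)\le|y|$, and $\psi(y)\ge Y/2$ for $|y|\ge Y$. The drift of $y$ in one step has size at most $13\eta'|y|$.

- If $|y|<3\varphi$, the expected increase of $\psi$ is at most $C\eta'\varphi$, because $\psi''\le1/\varphi$ and $J_0^2=\eta'\varphi^2$.
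- If $3\varphi\le|y|<Y$, the step has size at most $13\eta'Y+2J\le2\varphi$, because $\eta'd$ is small. It stays in the region where $\psi''=-1/(4Y)$. The expected increase is at most $13\eta'Y-J^2/(8Y)$, which is negative because $J^2=121\eta'Y^2$.

By optional stopping, the probability of ending early is at most $C(\iota+c_1\sqrt d)/\sqrt d\le1/2$.

**Every period contains a trial.** By Fact 2.4, except with probability $CT^2e^{-\iota}$, both of the following hold:

1. Over every interval of time length $u$, the noise in $s$ sums to at most $(1+u)/100$ in absolute value.
2. Over every interval, the $(1-\eta')$-discounted sum of the privacy noise in $y$ is at most $\varphi\sqrt{2\iota}$ in absolute value.

Work on this event. During a trial $|y|<1/2$, so within the gate $s$ drifts backward at speed at least $3/4$. By the first property, $s$ cannot cross the gate before the trial ends. No trial is therefore running when $s$ enters the next period.

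After $s$ first reaches $kP+1$, the first property keeps it in the region $A=0$ until it reaches $kP+2\iota$, and this takes time at least $\iota$. During this time $y$ contracts by the factor $1-\eta'$ at each step, apart from privacy noise. The update for $y$ always gives $|y|\le12+1/\eta'$. So, by the second property, on arrival
$$|y|\le e^{-\iota}(12+1/\eta')+\varphi\sqrt{2\iota}\le\iota\varphi.$$
Hence trial $k$ starts.

To reach $MP$, the run must therefore complete all $M$ trials. By (6), it has time for at most $M/4$ trials of full length, so at least $3M/4$ trials must end early. By Azuma's inequality, this has probability at most $e^{-M/8}$. The output is thus an $\alpha$-SOSP with probability at most
$$e^{-M/8}+CT^2e^{-\iota}\le1/5.$$
This completes the proof of Theorem 3.2. ∎
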